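\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]

\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Chaos in the Scalar 2D Forced Viscous Burgers' Equation with Neumann Boundary Condition: Approximate Realization of All Finite Dimensional Dynamics and a Critical Feedback Gain}
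\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scalar viscous Burgers' equation is a standard test problem in flow control. Yet, for a steady force, its bounded solutions converge to steady states in one dimension, and also in higher dimensions under a Dirichlet condition. We show that the two-dimensional Neumann problem behaves in the opposite way. Fix any smooth bounded planar domain and any viscosity. Every smooth vector field on a ball of any dimension is then realized on a locally invariant manifold, up to an arbitrarily small $C^r$ error and a rescaling of time. Only the force is chosen. It is smooth, independent of time and supported near one boundary point. In particular, suitable forces produce periodic solutions and horseshoes; these sets are not claimed to attract. The result persists under the cubic Neumann feedback with linear gain $k+\theta|u^\infty|$ and cubic gain $c$, where $u^\infty$ is the target steady state, for all $k,c\ge0$ and $0\le\theta<\sqrt2$. The bound $\sqrt2$ is sharp when $8kc>1$. Finally, no fixed number of scalar inputs stabilizes all steady states with a linear bound on the overshoot.
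\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outer normal $n$. Let $\nu>0$ and ${\bf 1}=(1,1)$. We study the scalar problem
\begin{align}
&u_t-\nu\Delta u+u(\nabla u\cdot{\bf 1})=f^\infty\qquad\text{in }\Omega\times(0,\infty),\label{e1}\\
&\frac{\partial u}{\partial n}=v_2\quad\text{on }\Gamma\times(0,\infty),\qquad u(\cdot,0)=u_0,\label{e2}
\end{align}
in which the force $f^\infty=f^\infty(x)$ does not depend on time and $v_2$ is a control. Let $u^\infty$ be a steady state solution, that is,
\begin{equation}\label{e3}
-\nu\Delta u^\infty+u^\infty(\nabla u^\infty\cdot{\bf 1})=f^\infty\quad\text{in }\Omega,\qquad \frac{\partial u^\infty}{\partial n}=0\quad\text{on }\Gamma .
\end{equation}
With $w=u-u^\infty$, we consider the feedback laws
\begin{equation}\label{law}
v_2=-\frac1\nu\Big((k+\theta|u^\infty|)\,w+c\,w^3\Big),\qquad k,\theta,c\ge0 .
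\end{equation}
The choice $k=\theta=c=0$ is the uncontrolled Neumann problem.

Cubic laws of this type were introduced for constant steady states in one dimension by Krstic \cite{krstic} and Balogh and Krstic \cite{balogh}. Their two-dimensional versions and finite element approximations are analysed in \cite{kp1,sk}. For nonconstant steady states, Kundu and Pani \cite{kp2} prove global stabilization by \eqref{law} with $k=c_0+\nu$, $\theta=2$ and $c=2/(9c_0)$, $c_0>0$, under a smallness condition on $\nabla u^\infty$. For local stabilization around nonconstant steady states, see \cite{tbr,akram}.

These works leave open what the feedback has to suppress. The available results on the dynamics suggest that there is little. Under a Dirichlet condition, a scalar viscous conservation law with a steady force has a unique steady state, which is exponentially stable (Hill and S\"uli \cite{hs}). On the circle, solutions with the same mean approach each other exponentially \cite{ds}. On an interval with separated boundary conditions, bounded solutions converge to steady states \cite{zelenyak,matano}. Moreover, \eqref{e1} obeys a comparison principle. To the best of our knowledge, not even a nonstationary periodic solution of the uncontrolled problem \eqref{e1}--\eqref{e2} was known.

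Complicated dynamics is known for other parabolic problems. Pol\'a\v cik \cite{polacik}, Prizzi and Rybakowski \cite{pr} and Dancer and Pol\'a\v cik \cite{dp} realize large classes of vector fields in scalar equations by choosing the nonlinearity, and in some cases the domain; see the survey \cite{jr}. Vakulenko \cite{v1,v2} obtains all structurally stable dynamics for Marangoni and Boussinesq systems, by adjusting a heat source together with physical parameters. In \eqref{e1} there is a single unknown, and the nonlinearity, the viscosity and the domain are all given. Only $f^\infty$ can be varied.

In this article, we prove the following for every $\Omega$ and $\nu$ as above, all $k,c\ge0$ and all $0\le\theta<\sqrt2$. The uncontrolled problem is included.
\begin{itemize}
\item Every $C^r$ vector field on a closed ball of $\R^d$, with $r,d\ge1$ arbitrary, is realized on a locally invariant manifold near a steady state, for a suitable smooth force. The realization holds up to an arbitrarily small $C^r$ error and a constant rescaling of time. The force is supported in any prescribed neighbourhood of a boundary point where ${\bf 1}\cdot n>\theta$ (Theorem \ref{main}).
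\item Consequently, suitable steady forces produce any compact hyperbolic dynamics without equilibria, up to orbit equivalence, including horseshoes with infinitely many periodic solutions (Corollary \ref{chaos}).
\item For each $m$ there is a steady state near which no $m$ scalar inputs, whatever their shapes, can ensure a bound $\norm{w(t)}_{H^1}\le C\norm{w(0)}_{H^1}$ (Theorem \ref{inputs}).
\end{itemize}
Thus no gains $k$ and $c$ fixed in advance, however large, exclude chaos. The term $2|u^\infty|w$ in the law of \cite{kp2} is essential, and its factor $2$ cannot be lowered below $\sqrt2$. For $\theta\ge\sqrt2$ and $8kc>1$, the classical $L^1$ argument excludes all nontrivial recurrence (Lemma \ref{l1}), so our range of $\theta$ is then optimal. We do not claim that the invariant sets attract; see Remark \ref{limits}.

The proof rests on two observations. First, a steady state confined to a thin boundary layer acts on the linearized problem as a Robin coefficient. Second, a small cluster of boundary points can be tuned to add one function to the kernel of a Robin Laplacian, and the convection term couples this function to itself and, asymptotically, to nothing else. Adding clusters one at a time gives a large kernel on which the fixed nonlinearity $u(\nabla u\cdot{\bf 1})$ is sufficiently nondegenerate.

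The surrounding framework is borrowed. Realization on center manifolds through the independence of products of eigenfunctions is Pol\'a\v cik's method \cite{polacik}. Preserving a multiple eigenvalue by transversality is due to Arnold and Colin de Verdi\`ere \cite{cdv}. Approximating point interactions by short range potentials is classical \cite{aghh}, and lowering the rank of a matrix through its diagonal is a matrix completion problem, cf.\ \cite{bbs}. The passage from quadratic to general fields by slow manifolds follows \cite{v1,v2}.

Section 2 collects notations and preliminary results. The steady state is constructed in Section 3. Section 4 contains the realization theorem, and Section 5 its consequences for stabilization.

\section{Notations and preliminary results}
The substitution $u(x,t)=\nu\tilde u(x,\nu t)$ replaces $(\nu,k,\theta,c)$ by $(1,k/\nu,\theta,c\nu)$. It preserves $\theta$ and $kc$, so we take $\nu=1$ in all proofs.

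Put $D=\partial_{x_1}+\partial_{x_2}$ and $n_*={\bf 1}\cdot n$. The maximum of $n_*$ is $\sqrt2$, attained where $x_1+x_2$ is largest. The inner products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. We write $H=H^1(\Omega)$, with norm $\norm{\cdot}_1$ and dual $H'\supset L^2(\Omega)$, and $W=W^{1,3/2}(\Omega)$. The space $W$ embeds in $L^6(\Omega)$ and has traces in $L^3(\Gamma)$. Hence the trilinear form
\[
T(u,v,\psi)=\tfrac12\big(D(uv),\psi\big)
\]
is bounded on $W^3$, and
\begin{equation}\label{cube}
T(\phi,\phi,\phi)=\frac13\int_\Gamma n_*\phi^3\,d\Gamma\qquad(\phi\in W).
\end{equation}

Every $U\in C^\infty(\overline\Omega)$ with $\partial U/\partial n=0$ solves \eqref{e3} for the force $f^\infty=-\Delta U+UDU$. For $u^\infty=U$, we integrate the term $(D(Uw),v)$ by parts. The weak form of \eqref{e1}, \eqref{e2}, \eqref{law} becomes
\begin{equation}\label{weak}
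w_t=\cF_U(w)\ \text{ in }H',\qquad \cF_U(w)(v)=-a_U(w,v)-T(w,w,v)-c\langle w^3,v\rangle,
\end{equation}
where
\begin{equation}\label{aU}
a_U(w,v)=(\nabla w,\nabla v)-(Uw,Dv)+\big\langle(k+\theta|U|+n_*U)w,v\big\rangle .
\end{equation}
The map $\cF_U:H\to H'$ is a continuous polynomial. A solution is a function $w\in L^\infty_{loc}(H)$ with $w_t\in L^2_{loc}(H')$ that satisfies \eqref{weak}.

We use two standard theorems on invariant manifolds.

\begin{theorem}[center manifold; {\cite[Chapter 2, Theorems 2.9 and 2.20]{hi}}]\label{cm}
Let $Z\subset Y$ be Hilbert spaces with continuous dense embedding. Let $L:Z\to Y$ be bounded and linear, and let $R:Z\to Y$ be smooth with $R(0)=0$ and $R'(0)=0$. Regard $L$ as an operator in $Y$, and assume:
\begin{itemize}
\item[{\rm(S)}] In some strip $|\operatorname{Re}z|\le\lambda_*$, $\lambda_*>0$, the spectrum of $L$ consists of the point $0$, which is a semisimple eigenvalue of finite multiplicity. Moreover, $\norm{(is-L)^{-1}}_{Y\to Y}\le C/|s|$ for real $s$ with $|s|$ large.
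\end{itemize}
Let $\Pi_0$ be the spectral projection onto $\ker L$. For each $r\ge2$ there is a $C^r$ map $\Psi$ from a neighbourhood of $0$ in $\ker L$ into $Z\cap\ker\Pi_0$, with $\Psi(0)=0$ and $\Psi'(0)=0$, whose graph is locally invariant:
\[
Lu+R(u)=\big(\mathrm{Id}+\Psi'(u_c)\big)\Pi_0R(u)\qquad\text{for }u=u_c+\Psi(u_c).
\]
\end{theorem}

\begin{theorem}[persistence; \cite{fenichel}, {\cite[Theorem 4.1]{hps}}]\label{fen}
Let $r\ge1$. Let $F_\delta$ be vector fields on $\mathbb T^d\times\{z\in\R^l:|z|\le1\}$ which converge in $C^{r+1}$ to $(y,z)\mapsto(0,-z)$ as $\delta\to0$. For small $\delta$, the field $F_\delta$ is tangent to the graph of a map $z_\delta\in C^r(\mathbb T^d,\R^l)$, and $z_\delta\to0$ in $C^r$.
\end{theorem}

Except in Lemma \ref{l1}, we work under the following assumption.

\medskip
\noindent{\bf Assumption (A).} $k,c\ge0$, $0\le\theta<\sqrt2$, and $\omega\subset\R^2$ is an open set containing a point of $\Gamma$ at which $n_*>\theta$.
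\medskip

We also fix $q_0\in[1,\infty)$ and $\epsilon_0>0$. The set $\cU$ of \emph{admissible steady states} consists of those $U\in C^\infty(\overline\Omega)$ that satisfy $\partial U/\partial n=0$, $\operatorname{supp}U\subset\omega$ and $\norm{U}_{L^{q_0}(\Omega)}<\epsilon_0$.

\subsection{Some properties of the Green's function}
Choose $\zeta_1,\zeta_2\in C^\infty(\Gamma,[0,1])$ with disjoint supports contained in $\omega\cap\{n_*>\theta\}$, such that $\zeta_2\not\equiv0$ and $\zeta_1=1$ near the closure of a small open arc. Parametrize this arc by arclength, $s\mapsto x(s)$, and identify it with the parameter interval $I$. Set
\begin{equation}\label{rho}
\rho=k(1-\zeta_1)+\zeta_2,\qquad b(u,v)=(\nabla u,\nabla v)+\langle\rho u,v\rangle .
\end{equation}
The form $b$ is coercive on $H$, and $\rho=0$ near $\overline I$. The Green's function of $b$ with pole at $x(s)$, $s\in\overline I$, is
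\begin{equation}\label{green}
G_s(x)=-\frac1\pi\log|x-x(s)|+G^{reg}(x,s),\qquad G^{reg}\in C^\infty(\overline\Omega\times\overline I).
\end{equation}
Indeed, $G^{reg}(\cdot,s)$ is the harmonic function with Robin data $\pi^{-1}(\partial_n+\rho)\log|x-x(s)|$. These data are smooth on $\Gamma\times\overline I$, because the double layer kernel of a smooth curve is smooth.

The map $s\mapsto G_s$ is continuous into $W$. More precisely, scaling the gradient of the difference of two logarithms gives
\begin{equation}\label{holder}
\norm{G_s-G_{s'}}_W\le C|s-s'|^{1/3}.
\end{equation}
For $h\in L^2(I)$, the function $u=\int_IG_sh(s)\,ds$ is the solution in $H$ of $b(u,v)=\int_Ihv\,ds$ for all $v\in H$. On the arc,
\begin{equation}\label{g}
g(s,s'):=G_s(x(s'))=-\frac1\pi\log|s-s'|+g_0(s,s'),
\end{equation}
where $g_0$ is smooth and symmetric on $\overline I\times\overline I$.

\begin{lemma}\label{indep}
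Let $P\subset I$ be finite.
\begin{itemize}
\item[{\rm(i)}] The functions $G_pDG_q$, $(p,q)\in P\times P$, are linearly independent on $\omega\cap\Omega$.
\item[{\rm(ii)}] The Wronskian of the functions $1$ and $g(p,\cdot)$, $p\in P$, is nonzero at some $s_0\in I\setminus P$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Suppose that $\sum c_{pq}G_pDG_q=0$ on $\omega\cap\Omega$, with real coefficients. By analyticity this holds on $\Omega$. Put $z=x_1+ix_2$ and $F_p=\partial_zG_p$. Then $F_p$ is holomorphic and $\partial_zDG_q=(1+i)F_q'$. Applying the Laplacian to the relation, we obtain
\begin{equation}\label{pol}
\sum_{p,q}c_{pq}\Big((1+i)F_q'\overline{F_p}+(1-i)F_p\overline{F_q'}\Big)=0 .
\end{equation}
By \eqref{green}, up to bounded terms, $F_p$ is a simple pole and $F_p'$ is a double pole at $x(p)$. So the $2|P|$ functions $F_p,F_p'$ are linearly independent over $\mathbb C$. If holomorphic functions $h_j$ are independent, so are the products $h_j\overline{h_l}$, since a sum $\sum a_{jl}h_j(z)\overline{h_l(z')}$ that vanishes for $z=z'$ vanishes identically. Hence \eqref{pol} gives $c_{pq}=0$.

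(ii) Smooth functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval. If (ii) failed, a nontrivial combination $a+\sum\mu_pG_p$ would therefore vanish on a subarc of $I\setminus P$. Its normal derivative also vanishes there, as $\rho=0$. By uniqueness for the Cauchy problem, this harmonic function is zero. Its singularities give $\mu=0$, and then $a=0$, a contradiction.
\end{proof}

The next lemma provides the shape of the clusters. For $t_0<\dots<t_m$, let
\[
\xi^0_i=\prod_{j\ne i}(t_i-t_j)^{-1},\qquad 0\le i\le m,
\]
be the weights of the divided difference. The vector $\xi^0$ spans the solutions of $\sum_i\xi_it_i^l=0$, $0\le l<m$. Let $B^0$ be the symmetric matrix with off-diagonal entries $-\pi^{-1}\log|t_i-t_j|$ whose diagonal is determined by $B^0\xi^0=0$. Put
\[
\varphi(t)=\sum_i\xi_i^0\log|t-t_i|,\qquad Y_0=\Big\{y\in\R^{m+1}:\ y_0=0,\ \sum_iy_i=0\Big\}.
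\]

\begin{lemma}\label{cluster}
For each $m\ge2$, the nodes can be chosen so that the quadratic form of $B^0$ is nondegenerate on $Y_0$ and $\int_\R\varphi^3\,dt\ne0$.
\end{lemma}
\begin{proof}
The functions $\ell_{ij}=\log(t_j-t_i)$, $i<j$, are algebraically independent over the rational functions of the nodes. To see this, continue a polynomial relation analytically in the complement of the hyperplanes $\{t_i=t_j\}$ in $\mathbb C^{m+1}$. Loops around these hyperplanes add arbitrary independent multiples of $2\pi i$ to the $\ell_{ij}$, and a polynomial that vanishes on a translate of this lattice is zero. It is thus enough to show that $\det(B^0|_{Y_0})$ and $\int\varphi^3$ are nonzero polynomials in the $\ell_{ij}$ with rational functions as coefficients. Their product is then not identically zero.

The determinant is such a polynomial. Fix the nodes and regard the $\ell_{ij}$ as free variables. Then $B^0$ ranges over all symmetric matrices annihilating $\xi^0$. One of these is the orthogonal projection onto $(\xi^0)^\perp$, which is positive definite on $Y_0$ because $\xi^0\notin Y_0$. So the polynomial is nonzero.

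For the integral, let $F(z)=\sum\xi^0_i\log(z-t_i)$ in the upper half plane. Since $\sum\xi_i^0=0$, we have $F=O(1/|z|)$ at infinity, and Cauchy's theorem gives $\int_\R F^3=0$. On the real axis $F=\varphi+i\pi S$, where $S=S_j:=\sum_{i>j}\xi^0_i$ on $(t_j,t_{j+1})$ and $S=0$ outside $[t_0,t_m]$. A primitive of $\varphi$ is $\Phi(t)=\sum\xi^0_i(t-t_i)\log|t-t_i|$. Taking real parts, with $S_{-1}=S_m=0$, we arrive at
\[
\int_\R\varphi^3=3\pi^2\int_\R\varphi S^2=3\pi^2\sum_{j=0}^m\big(S_{j-1}^2-S_j^2\big)\Phi(t_j).
\]
This is linear in the $\ell_{ij}$. As $S_0=-\xi_0^0$ and $S_1=-\xi_0^0-\xi_1^0$, the coefficient of $\ell_{01}$ is
\[
-3\pi^2(t_1-t_0)\,\xi^0_0\,\xi^0_1\,(\xi^0_0+\xi^0_1).
\]
For $t_i=i$ we have $\xi_1^0=-m\xi_0^0$. Hence this coefficient is not identically zero when $m\ge2$.
\end{proof}

\section{Construction of the steady state solution}
We first work with a Robin coefficient concentrated at finitely many points. We then replace it by a smooth coefficient, and finally produce that coefficient by a steady state. The following property has to survive all three steps.

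\begin{definition}
A finite dimensional space $\cK\subset W$ is \emph{$d$-free} if there are $w_1,\dots,w_d\in\cK$ for which the $d+d(d+1)/2$ functionals
\begin{equation}\label{free}
(w_j,\cdot)\quad(1\le j\le d),\qquad T(w_j,w_l,\cdot)\quad(1\le j\le l\le d)
\end{equation}
are linearly independent on $\cK$.
\end{definition}
This property is preserved under small perturbations in $W$ of a basis of $\cK$.

\subsection{Point resonances}
For a finite set $P\subset I$, let $\bG_P$ be the symmetric matrix with entries $g(p,q)$ for $p\ne q$ and with zero diagonal. For $\mu\in\R^P$, put $\phi[\mu]=\sum_p\mu_pG_p$. The map $\mu\mapsto\phi[\mu]$ is injective.

\begin{definition}
A \emph{resonance} on $P$ consists of continuous maps $\kappa,\mu^1,\dots,\mu^N$ from a neighbourhood of $\bG_P$ in the symmetric matrices into $\R^P$, such that $\mu^1(A),\dots,\mu^N(A)$ is a basis of $\ker\big(A+\diag\kappa(A)\big)$ for each $A$. Its \emph{space} is $\cK=\operatorname{span}\{\phi[\mu^j(\bG_P)]:1\le j\le N\}$.
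\end{definition}
A single point carries a resonance with $N=1$, namely $\kappa(A)=-A$ and $\mu^1=1$.

\begin{lemma}\label{add}
Let $\phi_1,\dots,\phi_N$ be a basis of the space of a resonance. There are a point $x_0\in\Gamma$ and, for small $\epsilon>0$, resonances whose spaces have bases $\phi_1^\epsilon,\dots,\phi_N^\epsilon,\psi_\epsilon$ with the following properties as $\epsilon\to0$.
\begin{itemize}
\item[{\rm(a)}] $\phi^\epsilon_j\to\phi_j$ in $W$.
\item[{\rm(b)}] $\psi_\epsilon$ is bounded in $W$, and tends to $0$ in $C^1$ outside each neighbourhood of $x_0$.
\item[{\rm(c)}] $T(\psi_\epsilon,\psi_\epsilon,\psi_\epsilon)\to1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the given resonance be $\kappa,\mu^1,\dots,\mu^N$ on $P$. We may assume that $\phi_j=\phi[\mu^j(\bG_P)]$. Put $m=|P|+1$. Take $s_0$ from Lemma \ref{indep} and the nodes from Lemma \ref{cluster}. Set $x_0=x(s_0)$, $s_i^\epsilon=s_0+\epsilon t_i$ and $P_\epsilon=P\cup\{s^\epsilon_0,\dots,s^\epsilon_m\}$. Write symmetric matrices indexed by $P_\epsilon$ as
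\[
\bA=\begin{pmatrix}A&E\\E^T&A'\end{pmatrix},
\]
with $A$ indexed by $P$, and let $\be=(1,\dots,1)^T\in\R^{m+1}$.

\emph{Step 1: the new kernel vector.} Consider the $m$ equations
\begin{equation}\label{xi}
E\xi=0,\qquad\be\cdot\xi=0,\qquad\xi\in\R^{m+1}.
\end{equation}
By the Wronskian condition, the span of $1$ and the $g(p,\cdot)$ has a basis of the form $(s-s_0)^l+O(|s-s_0|^m)$, $0\le l<m$. So for $\bA=\bG_{P_\epsilon}$, the system \eqref{xi} is equivalent to
\[
\sum_i\xi_i\big(t_i^l+O(\epsilon)\big)=0,\qquad 0\le l<m.
\]
It has a unique solution with $\xi_0=\xi_0^0$, and this solution tends to $\xi^0$. For fixed small $\epsilon$, the solution $\xi=\xi(\bA)$ is defined and continuous for $\bA$ near $\bG_{P_\epsilon}$, and has no zero entry. Define
\[
\kappa'_i=-(A'\xi)_i/\xi_i,\qquad B=A'+\diag\kappa' .
\]
Then $B\xi=0$ and $E\xi=0$. Consequently, for every $\kappa\in\R^P$, the vector $(0,\xi)$ lies in the kernel of $\bA+\diag(\kappa,\kappa')$.

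\emph{Step 2: the old kernel vectors.} Let $\hat B$, $\hat E$ and $\hat\be$ be obtained by deleting the cluster index $0$. We claim that, for $\bA=\bG_{P_\epsilon}$ and small $\epsilon$, the matrix $\hat B$ is invertible and
\begin{equation}\label{small}
\hat B^{-1}\hat E^T\to0\qquad(\epsilon\to0).
\end{equation}
Put $\Lambda=\pi^{-1}\log(1/\epsilon)+g_0(s_0,s_0)$. By \eqref{g}, the off-diagonal entries of $B-\Lambda\be\be^T$ tend to those of $B^0$. This matrix annihilates $\xi$, and $\xi\to\xi^0$, so its diagonal converges as well. Thus $B=\Lambda\be\be^T+B^0+o(1)$. Split $\{y:y_0=0\}$ into $Y_0$ and the coordinate axis of index $1$. In this splitting the form $\hat B$ has the blocks
\[
\begin{pmatrix}B^0|_{Y_0}+o(1)&O(1)\\O(1)&\Lambda+O(1)\end{pmatrix}.
\]
By Lemma \ref{cluster}, this matrix is invertible and its inverse tends to $\diag\big((B^0|_{Y_0})^{-1},0\big)$. The functional $\hat\be$ vanishes on $Y_0$. Hence $\hat B^{-1}$ is bounded and $\hat B^{-1}\hat\be\to0$. The columns of $\hat E^T$ are $g(p,s_0)\hat\be+O(\epsilon)$, and \eqref{small} follows.

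Let $\Sigma(\bA)=A-\hat E\hat B^{-1}\hat E^T$. By \eqref{small}, $\Sigma(\bG_{P_\epsilon})\to\bG_P$. So for fixed small $\epsilon$ and $\bA$ near $\bG_{P_\epsilon}$, the symmetric matrix $\Sigma=\Sigma(\bA)$ lies in the domain of the given resonance. Consider the matrix $\bA+\diag(\kappa(\Sigma),\kappa')$. It is symmetric and annihilates $(0,\xi)$, with $\xi_0\ne0$. Its row of cluster index $0$ is therefore a combination of the other rows. It follows that its kernel is spanned by $(0,\xi)$ and by the kernel of the matrix with that row and column deleted. Eliminating $\hat B$, we find the basis
\[
(0,\xi),\qquad\big(\mu^j(\Sigma),\,0,\,-\hat B^{-1}\hat E^T\mu^j(\Sigma)\big),\quad1\le j\le N,
\]
where the middle entry has cluster index $0$. These vectors depend continuously on $\bA$, so we have a resonance on $P_\epsilon$. Let $\phi_j^\epsilon$ be the functions given by the last $N$ vectors at $\bA=\bG_{P_\epsilon}$. Since the $G_s$ are bounded in $W$, \eqref{small} yields (a).

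\emph{Step 3: the self-interaction.} Let $\tilde\psi_\epsilon=\sum_i\xi_iG_{s_i^\epsilon}=\sum_i\xi_i(G_{s_i^\epsilon}-G_{s_0})$. By \eqref{holder}, $\|\tilde\psi_\epsilon\|_W\le C\epsilon^{1/3}$. Away from $x_0$, the function $\tilde\psi_\epsilon$ is $O(\epsilon)$ in $C^1$. On $I$, \eqref{g} and $\be\cdot\xi=0$ give
\[
\tilde\psi_\epsilon\big(x(s_0+\epsilon t)\big)=-\frac1\pi\sum_i\xi_i\log|t-t_i|+O(\epsilon)
\]
uniformly. The sum converges to $\varphi$ in $L^3(\R)$, because $\be\cdot\xi=0$ and $\xi\to\xi^0$. From \eqref{cube} and Lemma \ref{cluster}, it follows that
\[
\epsilon^{-1}T(\tilde\psi_\epsilon,\tilde\psi_\epsilon,\tilde\psi_\epsilon)\to-\frac{n_*(x_0)}{3\pi^3}\int_\R\varphi^3\,dt\ne0 .
\]
A fixed real multiple $\psi_\epsilon$ of $\epsilon^{-1/3}\tilde\psi_\epsilon$ satisfies (b) and (c).
\end{proof}

\begin{lemma}\label{freeres}
For every $d\ge1$ there is a resonance whose space is $d$-free.
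\end{lemma}
\begin{proof}
Repeated use of Lemma \ref{add} gives a resonance whose space $\cK$ contains independent functions $w_1,\dots,w_d$. Form the matrix whose rows are the functionals \eqref{free} evaluated on a basis $\phi_1,\dots,\phi_N$ of $\cK$. Suppose that its rows are dependent. We show that its rank can be raised while the $w_j$ remain independent. Finitely many such steps prove the lemma.

Take a nontrivial relation
\begin{equation}\label{rel}
\sum_j\alpha_j(w_j,\cdot)+\sum_{j\le l}\sigma_{jl}T(w_j,w_l,\cdot)=0\qquad\text{on }\cK .
\end{equation}
If $\sigma=0$, testing with $\sum\alpha_jw_j$ gives $\alpha=0$. So $\sigma\neq0$, and there is $a\in\R^d$ with $\sum_{j\le l}\sigma_{jl}a_ja_l\ne0$. Apply Lemma \ref{add}. If $w_j=\sum_i\gamma_{ji}\phi_i$, put
\[
w_j^\epsilon=\sum_i\gamma_{ji}\phi_i^\epsilon+a_j\psi_\epsilon .
\]
These functions are independent.

By (b) and the embedding $W\subset L^6(\Omega)$, we have $\psi_\epsilon\to0$ in $L^2(\Omega)$. Moreover, $T$ tends to zero on any triple formed from the $\phi_i^\epsilon$ and $\psi_\epsilon$ in which both kinds occur. Indeed, by (a) and H\"older's inequality, the integral over a small disc about $x_0$ is small, uniformly for small $\epsilon$. The integral over the complement tends to zero by (b).

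Together with (c), this shows that the matrix of the new functionals on $\phi_1^\epsilon,\dots,\phi_N^\epsilon,\psi_\epsilon$ converges to the old matrix with one column appended. That column has entries $0$ in the rows $j$ and $a_ja_l$ in the rows $(j,l)$. The relation \eqref{rel} annihilates the old columns but not this one. Hence the rank has increased for small $\epsilon$.
\end{proof}

\subsection{A smooth Robin coefficient}
\begin{lemma}\label{robin}
For every $d\ge1$ there is $\beta\in C_c^\infty(I)$, $\beta\ge0$, such that
\[
\cK_\beta=\{\phi\in H:\ b(\phi,v)=\langle\beta\phi,v\rangle\ \ \forall v\in H\}
\]
is $d$-free and has a basis $\phi_1,\dots,\phi_N$ for which the $N^2$ functions $\phi_jD\phi_i$ are linearly independent on $\omega\cap\Omega$.
\end{lemma}
\begin{proof}
Take the resonance $\kappa(\cdot),\mu^j(\cdot)$ on $P$ from Lemma \ref{freeres}. By Lemma \ref{indep}(i), the functions $\phi[\mu^j(\bG_P)]$ also have the required independence property. Both properties are open in $W$. It therefore suffices to find coefficients $\beta_\delta$ such that $\cK_{\beta_\delta}$ has a basis converging to these functions in $W$ as $\delta\to0$.

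Fix $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$ and $\int\chi=1$. For small $\delta$ and numbers $\tau_p>0$, let
\[
\beta(s)=\sum_{p\in P}\frac1{\tau_p\,\delta}\,\chi\Big(\frac{s-p}\delta\Big).
\]
Let $\mathcal H=L^2(\chi\,dt)^P$. Let $\Pi$ be the orthogonal projection onto the constants $\R^P\subset\mathcal H$, and $\Pi^\perp=\mathrm{Id}-\Pi$. For $\eta\in\mathcal H$, set
\[
\Phi_\delta\eta=\sum_p\int G_{p+\delta t}\,\eta_p(t)\chi(t)\,dt,\qquad
(\cG_\delta\eta)_p(t)=\sum_q\int g(p+\delta t,q+\delta t')\,\eta_q(t')\chi(t')\,dt' .
\]
By the Green's representation, $\Phi_\delta$ is a bijection from $\ker(\cG_\delta-\diag\tau)$ onto $\cK_\beta$. Its inverse is given by $\eta_p(t)=\phi(x(p+\delta t))/\tau_p$.

By \eqref{g}, $\cG_\delta=\Lambda\Pi+\cG'_\delta$, where $\Lambda=\pi^{-1}\log(1/\delta)$ and the self-adjoint operators $\cG'_\delta$ converge in norm. Further, $\Pi\cG'_\delta\Pi\to\bG_P+\diag\kappa^*$ for some $\kappa^*\in\R^P$. Let $\kappa$ range over the closed unit ball about $\kappa(\bG_P)$, and choose $\tau_p=\Lambda+\kappa^*_p-\kappa_p$. These numbers are positive for small $\delta$, and
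\[
\cG_\delta-\diag\tau=-\Lambda\Pi^\perp+J,\qquad J=\cG'_\delta+\diag(\kappa-\kappa^*),
\]
with $J$ bounded uniformly in $\delta$ and $\kappa$. For $\eta=\mu+\eta^\perp$, $\mu=\Pi\eta$, the kernel equation is equivalent to
\[
\eta^\perp=(\Lambda-\Pi^\perp J\Pi^\perp)^{-1}\Pi^\perp J\mu,\qquad\big(A_\delta(\kappa)+\diag\kappa\big)\mu=0,
\]
where
\[
A_\delta(\kappa)=\Pi\cG'_\delta\Pi-\diag\kappa^*+\Pi J\Pi^\perp(\Lambda-\Pi^\perp J\Pi^\perp)^{-1}\Pi^\perp J\Pi .
\]
The matrix $A_\delta(\kappa)$ is symmetric and continuous in $\kappa$, and it tends to $\bG_P$ uniformly in $\kappa$. For small $\delta$, the composition of $A_\delta$ with the resonance map $\kappa(\cdot)$ thus sends the ball into itself. Brouwer's theorem gives a point $\kappa_\delta$ with $\kappa_\delta=\kappa(A_\delta(\kappa_\delta))$.

For this choice, the kernel has a basis $\eta^1,\dots,\eta^N$ with $\Pi\eta^j=\mu^j(A_\delta(\kappa_\delta))\to\mu^j(\bG_P)$ and $\Pi^\perp\eta^j=O(1/\Lambda)$. By \eqref{holder}, $\Phi_\delta\eta^j\to\phi[\mu^j(\bG_P)]$ in $W$.
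\end{proof}

\subsection{The steady state}
Let $\cA_U:H\to H'$ denote the operator of the form \eqref{aU}.

\begin{theorem}\label{steady}
Let {\bf(A)} hold and $d\ge1$. There exist $U\in\cU$, $N\ge d$ and an $N^2$-dimensional space $\cV\subset C_c^\infty(\omega\cap\Omega)$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $L=-\cA_U$ satisfies {\rm(S)} with $Z=H$ and $Y=H'$. Its kernel and that of its transpose have bases $\phi_1,\dots,\phi_N$ and $\psi_1,\dots,\psi_N$ in $H$ with $(\phi_j,\psi_i)=\delta_{ij}$.
\item[{\rm(ii)}] The map $v\mapsto M(v)=\big((v\phi_j,D\psi_i)\big)_{i,j}$ is an isomorphism of $\cV$ onto $\R^{N\times N}$.
\item[{\rm(iii)}] Put $\phi_X=\sum_jX_j\phi_j$ and $Q(X,X')_i=-T(\phi_X,\phi_{X'},\psi_i)$. There are $X^1,\dots,X^d\in\R^N$ such that the vectors $X^j$ and $Q(X^j,X^l)$, $j\le l$, are linearly independent.
\item[{\rm(iv)}] There are $\lambda>0$, $U'\in\cU$ and an $N$-dimensional space of functions $\psi\in H$ such that $a_{U'}(w,\psi)=-\lambda(w,\psi)$ for all $w\in H$.
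\end{itemize}
\end{theorem}
\begin{proof}
Take $\beta$ from Lemma \ref{robin}, and let $\phi^0_1,\dots,\phi^0_N$ be an $L^2$-orthonormal basis of $\cK_\beta$. For $V\in L^4(\Omega)$, let $\cA^V:H\to H'$ be the operator of
\[
a^V(w,v)=b(w,v)-\langle\beta w,v\rangle-(Vw,Dv).
\]
Then $\norm{\cA^V-\cA^0}_{H\to H'}\le C\norm V_{L^4}$.

\emph{Step 1: spectral perturbation.} The operator $\cA^0$ is self-adjoint with compact resolvent and kernel $\cK_\beta$. Choose $\lambda_*>0$ so that it has no nonzero eigenvalue in $[-2\lambda_*,2\lambda_*]$. Expansion in eigenfunctions shows that $(\cA^0-z)^{-1}:H'\to H$ is uniformly bounded on the set $\{|\operatorname{Re}z|\le\lambda_*,\ |z|\ge\lambda_*\}$. By a Neumann series, the same holds for $\cA^V$ when $\norm V_{L^4}$ is small. The identity $z(\cA^V-z)^{-1}=\cA^V(\cA^V-z)^{-1}-\mathrm{Id}$ then gives the resolvent bound in (S).

The Riesz projection $\Pi_V:H'\to H$ of $\cA^V$ for the circle $|z|=\lambda_*$ has rank $N$ and is smooth in $V$. Put $\phi_j^V=\Pi_V\phi_j^0$. Let $\psi_i^V$ be the dual basis in the range of the transposed projection, so that $\psi_i^0=\phi_i^0$. The matrix of $\cA^V$ on the range of $\Pi_V$ is
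\[
\cM(V)=\big(a^V(\phi_j^V,\psi_i^V)\big)_{i,j}.
\]
It is smooth near $0$ in $L^4(\Omega)$, and $\cM(0)=0$. At any zero $V$ of $\cM$, the $\phi^V_j$ and $\psi^V_i$ are right and left null vectors of $a^V$. Therefore
\begin{equation}\label{der}
\cM'(V)v=-\big((v\phi_j^V,D\psi_i^V)\big)_{i,j}.
\end{equation}
By Lemma \ref{robin}, $\cM'(0)$ maps $C_c^\infty(\omega\cap\Omega)$ onto $\R^{N\times N}$. Choose an $N^2$-dimensional subspace $\cV$ on which it is bijective. By the implicit function theorem, for small $V$ there is $v(V)\in\cV$ with $\cM(V+v(V))=0$, and $v(V)\to0$ as $V\to0$.

\emph{Step 2: the boundary layer.} Define a smooth function on $\Gamma$ by
\[
U_\Gamma=\frac{\zeta_2}{n_*+\theta}-\frac{k\zeta_1+\beta}{n_*-\theta}.
\]
The two fractions are nonnegative and have disjoint supports in $\omega\cap\{n_*>\theta\}$. Hence, by \eqref{rho},
\begin{equation}\label{match}
k+\theta|U_\Gamma|+n_*U_\Gamma=k+\zeta_2-k\zeta_1-\beta=\rho-\beta .
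\end{equation}
Extend $U_\Gamma$ constantly along the normals, and multiply by a smooth cutoff of $\operatorname{dist}(x,\Gamma)/\delta$ that equals $1$ near $0$. The resulting function $U_\delta$ is smooth and has zero normal derivative. It is supported in $\omega$ for small $\delta$, and $U_\delta\to0$ in $L^4(\Omega)\cap L^{q_0}(\Omega)$.

Let $U=U_\delta+v(U_\delta)$, with $\delta$ small. Then $U\in\cU$. By \eqref{aU} and \eqref{match}, $a_{U+v}=a^{U+v}$ for all $v\in\cV$. Since $\cM(U)=0$, we obtain (i) with $\phi_j=\phi_j^U$ and $\psi_i=\psi_i^U$.

As $\delta\to0$, these functions tend to $\phi_j^0$ and $\phi_i^0$ in $H$. In the limit, (ii) holds by the choice of $\cV$, and (iii) is the statement that $\cK_\beta$ is $d$-free. Both conditions are open, so they hold for small $\delta$. Finally, by (ii) and \eqref{der}, $v\mapsto\cM(U+v)$ is a local diffeomorphism at $0\in\cV$. Solving $\cM(U+v)=-\lambda\,\mathrm{Id}$ for small $\lambda>0$ gives (iv) with $U'=U+v$.
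\end{proof}

\section{Realization results}
\begin{definition}\label{real}
A smooth vector field $F$ on $\R^d$ is \emph{realizable} if, for each closed ball $\cB\subset\R^d$, each integer $r\ge1$ and each $\epsilon>0$, there are $U\in\cU$, $\tau>0$, a vector field $\tilde F\in C^r(\cB,\R^d)$ and a $C^r$ embedding $\Theta:\cB\to H$ such that
\begin{equation}\label{tangent}
\|\tilde F-F\|_{C^r(\cB)}<\epsilon,\qquad\sup_\cB\norm\Theta_1<\epsilon,\qquad \cF_U(\Theta(y))=\tau\,\Theta'(y)\tilde F(y)\quad(y\in\cB).
\end{equation}
\end{definition}
By the last identity, $w(t)=\Theta(y(\tau t))$ solves \eqref{weak} whenever $\dot y=\tilde F(y)$ in $\cB$. Realizability is preserved by affine changes of coordinates and by multiplication with positive constants.

\begin{lemma}\label{slave}
Let $f_1$, $f_2$ and $h$ be smooth. Suppose that, for every $\delta>0$, the field
\[
F_\delta(y,z)=\big(\delta f_1(y,z),\ -z+h(y)+\delta f_2(y,z)\big)
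\]
on $\R^d\times\R^l$ is realizable. Then $y\mapsto f_1(y,h(y))$ is realizable.
\end{lemma}
\begin{proof}
Fix $\cB$, $r$ and a ball $\cB'$ with $\cB$ in its interior. Realize $F_\delta$ with tolerance $\delta^2$ in $C^{r+1}$ on a ball containing $\{(y,z):y\in\cB',\ |z-h(y)|\le1\}$. Denote the resulting field and embedding by $\tilde F_\delta$ and $\Theta_\delta$.

In the coordinates $(y,\tilde z)=(y,z-h(y))$, we have $\tilde F_\delta=(0,-\tilde z)+O(\delta)$ in $C^{r+1}$. Multiply the $O(\delta)$ term by a fixed cutoff in $y$, equal to $1$ on $\cB$ and supported inside $\cB'$, and regard $y$ as a point of a large torus. Theorem \ref{fen} gives maps $h_\delta\to h$ in $C^r(\cB)$ to whose graphs $\tilde F_\delta$ is tangent.

On this graph, the $y$-component of $\delta^{-1}\tilde F_\delta$ is $f_1(y,h_\delta(y))+O(\delta)$ in $C^r(\cB)$. It tends to $f_1(y,h(y))$. So \eqref{tangent} holds for small $\delta$, with the embedding $y\mapsto\Theta_\delta(y,h_\delta(y))$ and with the time factor multiplied by $\delta$.
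\end{proof}

\begin{lemma}\label{quad}
Let {\bf(A)} hold. For every $d\ge1$, each field $F(y)=F_1y+F_2(y,y)$ on $\R^d$, with $F_1$ linear and $F_2$ symmetric bilinear, is realizable.
\end{lemma}
\begin{proof}
Take $U$, $Q$ and $X^1,\dots,X^d$ from Theorem \ref{steady}.

\emph{Step 1.} We show that $X\mapsto MX+Q(X,X)$ is realizable for every $M\in\R^{N\times N}$. Choose $v\in\cV$ with $M(v)=M$. For small $\sigma$ we have $U+\sigma v\in\cU$. Since $v$ vanishes near $\Gamma$,
\[
\cF_{U+\sigma v}(w)=-\cA_Uw+R(w,\sigma),\qquad R(w,\sigma)(\psi)=\sigma(vw,D\psi)-T(w,w,\psi)-c\langle w^3,\psi\rangle .
\]
Append the equation $\dot\sigma=0$, and apply Theorem \ref{cm} in $H\times\R\subset H'\times\R$ with smoothness $r+2$. We obtain a locally invariant graph $w=\phi_X+\Psi(X,\sigma)$ with $\Psi=O(|X|^2+\sigma^2)$ and $(\Psi,\psi_i)=0$. The equation on it is
\[
\dot X=\mathcal R(X,\sigma):=\big(R(\phi_X+\Psi(X,\sigma),\sigma)(\psi_i)\big)_{i=1}^N .
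\]
The map $\mathcal R$ is of class $C^{r+2}$, and its second order Taylor polynomial at the origin is $\sigma MX+Q(X,X)$. By Taylor's formula,
\[
\sigma^{-2}\mathcal R(\sigma X,\sigma)\to MX+Q(X,X)\qquad(\sigma\to0^+)
\]
in $C^r$ on bounded sets. Thus \eqref{tangent} holds for small $\sigma>0$, with the steady state $U+\sigma v$, the embedding $\Theta(X)=\sigma\phi_X+\Psi(\sigma X,\sigma)$ and $\tau=\sigma$.

\emph{Step 2.} Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. By Theorem \ref{steady}(iii), there is a linear map $\pi_0:\R^N\to\R^d$ with
\[
\pi_0X^j=e_j,\qquad \pi_0Q(X^j,X^l)=F_2(e_j,e_l).
\]
Use the coordinates $X=\sum_jy_jX^j+z$, $z\in\ker\pi_0$, and let $M_\delta(y,z)=(F_1y,-z/\delta)$. By Step 1, the field $\delta\big(M_\delta X+Q(X,X)\big)$ is realizable. It has the form required in Lemma \ref{slave}, with $h=0$ and $f_1(y,z)=F_1y+\pi_0Q(X,X)$. Since $f_1(y,0)=F(y)$, the proof is complete.
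\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a bounded connected open set with smooth boundary, let $\nu>0$, and let {\bf(A)} hold. Let $d,r\ge1$, let $\cB\subset\R^d$ be a closed ball, and let $F\in C^r(\cB,\R^d)$. For every $\epsilon>0$ and $q_0\in[1,\infty)$ there exist
\begin{itemize}
\item functions $f^\infty,u^\infty\in C^\infty(\overline\Omega)$, supported in $\omega$, which satisfy \eqref{e3} and $\norm{u^\infty}_{L^{q_0}(\Omega)}<\epsilon$,
\item a vector field $\tilde F$ with $\|\tilde F-F\|_{C^r(\cB)}<\epsilon$, and a number $\tau>0$,
\item a $C^r$ embedding $\Theta:\cB\to H^1(\Omega)$ with $\sup_\cB\norm\Theta_1<\epsilon$,
\end{itemize}
such that, for every solution of $\dot y=\tilde F(y)$, the function
\[
u(t)=u^\infty+\Theta\big(y(\tau t)\big)
\]
solves \eqref{e1}, \eqref{e2}, \eqref{law} as long as $y(\tau t)\in\cB$. In particular, this holds for the uncontrolled problem $\partial u/\partial n=0$.
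\end{theorem}
\begin{proof}
Scale to $\nu=1$ and take $\epsilon_0=\epsilon$ in the definition of $\cU$. We claim that every polynomial field vanishing at the origin is realizable, in every dimension. For degree at most $2$ this is Lemma \ref{quad}. Assume it for degree at most $j$, where $j\ge2$, and let $F_*$ have degree $j+1$, with $F_*(0)=0$. Put $h(y)=(y_iy_l)_{i\le l}$. Then $F_*(y)=f_1(y,h(y))$ for a polynomial $f_1$ of degree at most $j$ with $f_1(0,0)=0$. The fields $(\delta f_1(y,z),-z+h(y))$ have degree at most $j$ and vanish at the origin. By Lemma \ref{slave}, $F_*$ is realizable, which proves the claim. By translation, every polynomial field that has a zero is realizable.

Now extend $F$ to a compactly supported $C^r$ field on $\R^d$, and pick a point $y_*$ outside its support. Approximate $F$ by polynomial fields in $C^r$ on a ball containing $\cB$ and $y_*$, and subtract their values at $y_*$. This exhibits $F$ as a limit in $C^r(\cB)$ of realizable fields. Apply Definition \ref{real} to one that is close enough to $F$. With $u^\infty=U$ and $f^\infty=-\Delta U+UDU$, the assertion follows from \eqref{tangent}.
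\end{proof}

\begin{corollary}\label{chaos}
Let $\Omega$ and $\nu$ be as in Theorem \ref{main}, and let {\bf(A)} hold. Let $K$ be a compact hyperbolic invariant set, without equilibria, of a smooth vector field on $\R^d$. Then there is a smooth pair $f^\infty,u^\infty$, supported in $\omega$ and satisfying \eqref{e3}, for which \eqref{e1}, \eqref{e2}, \eqref{law} has a compact invariant set in $H^1(\Omega)$ that is orbit equivalent to $K$.

In particular, for a suitable steady force, the uncontrolled Neumann problem has a compact invariant set with positive topological entropy and infinitely many periodic orbits. Also, for each $m$ there is a force for which \eqref{e3} has at least $m$ solutions.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $r=1$ on a ball containing $K$ in its interior. A field that is sufficiently $C^1$-close to the given one has an invariant set near $K$ that is orbit equivalent to $K$ \cite[Section 18.2]{kh}. The map $u^\infty+\Theta$ carries this set into $H^1(\Omega)$. For the second assertion, take a suspended horseshoe. For the third, take a field with $m$ hyperbolic zeros.
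\end{proof}

\begin{remark}\label{limits}
No attraction is asserted. The equation is order preserving, and strongly monotone semiflows have no attracting cycles \cite{hirsch}, so chaotic attractors are not to be expected. The realized motion is slow and of small amplitude, and the proof gives no useful bounds on $\tau$ or $f^\infty$. The steady state is small in $L^{q_0}(\Omega)$, but we do not claim that $\nabla u^\infty$ is small, as is assumed in \cite{kp2}.
\end{remark}

\section{Stabilization results}
By Corollary \ref{chaos}, a law \eqref{law} with $\theta<\sqrt2$ fails to stabilize some steady state globally, however large $k$ and $c$ are. We first show that a fixed number of additional scalar inputs does not repair this, even locally. The actuators $g_l\in H'$ below may act on the boundary or in the interior, and may be chosen after the steady state is known.

\begin{theorem}\label{inputs}
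Let {\bf(A)} hold and $m\ge1$. There is a smooth steady state $u^\infty$, supported in $\omega$, with the following property. For any $g_1,\dots,g_m\in H'$ and any $C_0>0$, there are arbitrarily small nonzero $w_0\in H$ such that no controls $\alpha_l\in L^2_{loc}[0,\infty)$ give a solution of
\[
w_t=\cF_{u^\infty}(w)+\sum_{l=1}^m\alpha_l(t)g_l,\qquad w(0)=w_0,
\]
with $\norm{w(t)}_1\le C_0\norm{w_0}_1$ for almost all $t>0$.
\end{theorem}
\begin{proof}
Use Theorem \ref{steady}(iv) with $d=m+1$, and let $u^\infty=U'$. Since $N>m$, the space given there contains $\psi$ with $(\psi,\psi)=1$ and $g_l(\psi)=0$ for all $l$. Take $w_0=\epsilon\psi$, $0<\epsilon<1$, and suppose that the bound holds. Then $y=(w,\psi)$ satisfies $y(0)=\epsilon$ and
\[
\dot y=\lambda y-T(w,w,\psi)-c\langle w^3,\psi\rangle\ge\lambda y-C\epsilon^2,
\]
with $C$ independent of $\epsilon$ and of the controls. If $C\epsilon<\lambda$, then $y(t)\to\infty$, which contradicts the bound.
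\end{proof}

It remains to see that the restriction on $\theta$ is needed. The next lemma is the classical $L^1$ argument for scalar conservation laws (cf.\ \cite{hs,ds}), and we include it only for this purpose.

\begin{lemma}\label{l1}
Let $\theta\ge\sqrt2$, $k,c>0$ and $8kc>1$. There is $\alpha>0$ such that, for every smooth steady state, each solution of \eqref{weak} satisfies $\norm{w(t)}_{L^1(\Omega)}\le2e^{-\alpha t}\norm{w(0)}_{L^1(\Omega)}$. Hence the conclusions of Theorem \ref{main} and Corollary \ref{chaos} fail for these gains.
\end{lemma}
\begin{proof}
Integrating the term $T(w,w,v)$ by parts, we write \eqref{weak} as
\[
w_t(v)+(\nabla w,\nabla v)-\big(Uw+\tfrac12w^2,Dv\big)+\langle\gamma w,v\rangle=0,
\]
where, because $|n_*|\le\sqrt2$,
\[
\gamma=k+\theta|U|+n_*U+\tfrac12n_*w+cw^2\ge\gamma_0:=k-\frac1{8c}>0 .
\]
Let $\zeta=\cos(a(x_1-x_2))$, with $a>0$ so small that $\zeta\ge1/2$ and $|\nabla\zeta|\le\gamma_0/2$ on $\overline\Omega$. Then $D\zeta=0$ and $-\Delta\zeta=2a^2\zeta$. Choose $v=\zeta S_\delta(w)$, where $S_\delta(s)=s/\sqrt{s^2+\delta^2}$, and let $\delta\to0$. The function $sS_\delta'(s)$ is bounded and tends to zero pointwise, so the convection term vanishes in the limit. Dropping the nonnegative term that contains $S_\delta'(w)|\nabla w|^2$, we arrive at
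\[
\frac d{dt}(\zeta,|w|)+2a^2(\zeta,|w|)+\Big\langle\frac{\partial\zeta}{\partial n}+\gamma_0\zeta,|w|\Big\rangle\le0 .
\]
The boundary term is nonnegative. The estimate follows with $\alpha=2a^2$, and it excludes nonstationary periodic solutions.
\end{proof}

\end{document}
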